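# Limits of Semidefinite Programs for Calculating the Radius of Robust Feasibility of Uncertain Linear Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dual cone of a linear conic program has a spectrahedral base, one semidefinite program encloses its radius of robust feasibility under ball uncertainty between two bounds. We ask how much a better semidefinite formulation can gain, if it is fixed in advance for the cone and the nominal data enter it affinely. With $m$ uncertain rows, polynomial size always suffices for a ratio of $\sqrt m$ between the bounds. We prove, without any complexity assumption, that the exponent $1/2$ is optimal. For each $\epsilon>0$ and all large $m$, we give an explicit cone, with $m$ uncertain rows and polynomially many deterministic rows, for which size $r$ and ratio $\gamma$ must satisfy $\gamma\log_2(r+1)\ge m^{1/2-\epsilon}$. For programs in which all $M$ rows are uncertain, we give cones for which no such formulation of size $2^{M^c}$ improves the ratio of Goberna, Jeyakumar and Li by more than a factor $1-M^{-c}$, where $c>0$ is an absolute constant.

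## 1 Introduction

A linear conic program with $M$ rows has the form
$$(P)\qquad \min_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad Ax+b\in -K,$$
where the convex cone $K\subset\mathbb R^M$ is closed and pointed and has interior points. We write $(a_i,b_i)$ for the rows of $[A\mid b]$ and $K^*$ for the dual cone.

**(Uncertainty model)** Fix a set $I$ of $m$ uncertain rows. For $i\in I$, the row $(a_i,b_i)$ varies in the Euclidean ball of radius $\alpha$ around its nominal value $(\bar a_i,\bar b_i)$. The other rows are deterministic, and the nominal problem is assumed feasible. The *radius of robust feasibility* (RRF) $\rho(\bar A,\bar b)$ is the supremum of the radii $\alpha$ for which some $x$ is feasible for all these data.

For linear programs the RRF has an exact formula [9]. Mixed-integer programs, including those with deterministic rows, are treated in [14]. For a general cone with all rows uncertain, Goberna, Jeyakumar and Li [8, Theorem 3.1] proved that
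$$C_1\operatorname{dist}\big(0,E(\bar A,\bar b,\mathcal B)\big)\le\rho(\bar A,\bar b)\le C_2\operatorname{dist}\big(0,E(\bar A,\bar b,\mathcal B)\big).\tag{1}$$
Here $\mathcal B$ is a compact base of $K^*$, $1/C_1=\max_{\mathcal B}\|\lambda\|_1$, $1/C_2=\min_{\mathcal B}\|\lambda\|_1$, and
$$E(\bar A,\bar b,\mathcal B)=\{\lambda^T[\bar A\mid-\bar b]:\lambda\in\mathcal B\}+\{0_n\}\times\mathbb R_+.$$
If $\mathcal B$ is a spectrahedron, a semidefinite program (SDP) computes the distance [8, Theorem 3.2]. The ratio $C_2/C_1$ can be large, and other SDPs sometimes do much better. For the positive semidefinite cone with uncertain entries, the matrix cube theorem [1] gives the ratio $\pi/2$. We ask whether such improvements exist for all spectrahedral bases.

Earlier lower bounds do not answer this question. For norm maximization over a convex body given by an oracle, a ratio of order $\sqrt{m/\log m}$ is optimal [4, 11], but an SDP may exploit an explicit description of the cone. For the related problem of maximizing the Euclidean norm over an explicit section of the $\ell_1$ ball, Bhattiprolu [2] obtained almost polynomial inapproximability under a complexity assumption. Unconditional bounds on the size of SDPs were proved for combinatorial problems by Lee, Raghavendra and Steurer [13]. They were recently made nearly exponential by Kothari and Lin [12] and exponential by Pelleriti and Pokutta [16]. We know of no earlier bound of this kind for the RRF.

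Our contributions are the following.

**(i)** We show that the best ratio attainable with polynomial size is $m^{1/2-o(1)}$ in the worst case, when polynomially many deterministic rows are allowed. The hard dual cone consists of the positive semidefinite matrices with sign constraints on part of the first row. For it, a ratio $m^{1/2-2\epsilon}$ requires size at least $2^{m^\epsilon}-1$ (Theorem 4.1).

**(ii)** When all $M$ rows are uncertain, we show that the ratio $C_2/C_1$ in (1) is asymptotically optimal in the worst case, including its leading constant, for all values up to a fixed small power of $M$ (Theorem 4.2).

Both results concern formulations that may depend on $K$ in any way, but in which the nominal data enter affinely (Definition 2.2). They do not concern arbitrary algorithms.

The proof reduces the question to certifying a lower bound for a convex quadratic program whose data are split between two parties. We hide its variables from both parties by the selection device of [13, 17] and the smoothing argument of [12]. The main new step shows that a small SDP must then produce a Lagrange multiplier of the quadratic program. A polynomial approximation argument shows that a good multiplier has large factorization norm, in the sense of [15].

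Section 2 defines the formulations. Section 3 proves the underlying bound on semidefinite factorizations, and Section 4 applies it to cones. Section 5 gives conclusions, and the appendix proves three known auxiliary results.

## 2 Preliminaries and Semidefinite Tests

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $S^r_+$ for the cone of positive semidefinite $r\times r$ matrices. Logarithms are in base 2.

**Definition 2.1 (Spectrahedral shadow).** A *shadow of size $r\ge1$* is a linear image of a set $\{w\in\mathcal A:\mathcal L(w)\succeq0\}$. Here $\mathcal A$ is a finite-dimensional affine space and $\mathcal L$ is an affine map into the symmetric $r\times r$ matrices.

We use the following form of the factorization theorem of [7, 10]. Its proof is in the appendix.

**Lemma 2.1.** *Let $\mathcal S$ be a nonempty shadow of size $r$, and let $\mathcal V=\{(\lambda,t):\lambda^Ty\ge t\ \ \forall y\in\mathcal S\}$. Then $\mathcal V$ is a shadow of size $r+1$. Moreover, there are Borel maps $P:\mathcal S\to S_+^{r+1}$ and $Q:\mathcal V\to S^{r+1}_+$ with $\lambda^Ty-t=\operatorname{Tr}(P(y)Q(\lambda,t))$.*

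Let $\square_I\subset\mathbb R^M$ be the cube $[-1,1]^I$, extended by zeros. For $\alpha>0$ put
$$\mathcal R_\alpha=\{y:y+\alpha\square_I\subseteq K\}=\{y:\lambda^Ty\ge\alpha\|\lambda_I\|_1\ \ \forall\lambda\in K^*\}=\alpha\mathcal R_1.$$
The perturbation of an uncertain value $a_i^Tx+b_i$ fills the interval $\alpha\|(x,1)\|\,[-1,1]$. Hence
$$x\text{ is robust feasible at radius }\alpha\iff-\frac{\bar Ax+\bar b}{\|(x,1)\|}\in\mathcal R_\alpha.\tag{2}$$
In particular, for $y\in K$ we have $\rho(0,-y)\ge\alpha$ if and only if $y\in\mathcal R_\alpha$.

**Definition 2.2 (Semidefinite test).** A *test* for $(K,I)$ of size $r$ and ratio $\gamma\ge1$ is a shadow $\mathcal S$ of size $r$ such that $\mathcal R_\gamma\subseteq\mathcal S\subseteq\mathcal R_1$.

Tests give bounds on the RRF. Conversely, they cover every formula like (1), even if the base is replaced by an arbitrary shadow.

**Proposition 2.1 (Tests and bounds for the RRF).**

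*(i) Let $\mathcal S$ be a test of ratio $\gamma$, and define $\hat\rho$ by*
$$1/\hat\rho=\inf\{\|(x,t)\|:t>0,\ -(\bar Ax+t\bar b)\in\mathcal S\}.$$
*Then $\hat\rho\le\rho(\bar A,\bar b)\le\gamma\hat\rho$.*

*(ii) Let $K$ and $\mathcal D\neq\emptyset$ be shadows of sizes $r_0$ and $r$. Suppose that (1) holds for all feasible nominal data, with $\mathcal D$ in place of $\mathcal B$ and with some constants $0<C_1\le C_2$. Then there is a test of size $r+r_0+1$ and ratio $C_2/C_1$.*

*Proof.* (i) By (2), $1/\rho(\bar A,\bar b)$ is the same infimum with $\mathcal R_1$ in place of $\mathcal S$. Now use $\gamma\mathcal R_1\subseteq\mathcal S\subseteq\mathcal R_1$.

(ii) For the data $(0,-y)$, the distance in (1) equals $\max\{0,\inf_{\mathcal D}\lambda^Ty\}$. So the set $\{y\in K:C_1\lambda^Ty\ge1\ \ \forall\lambda\in\mathcal D\}$ lies between $\mathcal R_{C_2/C_1}$ and $\mathcal R_1$. Lemma 2.1 gives its size. ∎

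**Example 2.1 (The ratio $\sqrt m$).** The following construction is standard; compare [4]. Take $m$ rows of a Hadamard matrix of order less than $2m$, and regard their columns $h_j$ as vertices of $\square_I$. The mean of $(h_j^T\lambda)^2$ over $j$ is $\|\lambda_I\|^2$, so
$$\|\lambda_I\|_1\le\sqrt m\,\max_j|h_j^T\lambda|\le\sqrt m\,\|\lambda_I\|_1.$$
If $K$ is a shadow of size $r_0$, then $\{y:y\pm\sqrt m\,h_j\in K\ \ \forall j\}$ is therefore a test of size at most $4mr_0$ and ratio $\sqrt m$.

We also need two classical inequalities [3, Section 5.1]. By duality, both hold for polynomials with values in a Hilbert space.

- **(Markov)** If a polynomial of degree $d$ is bounded by 1 on $[0,a]$, then its derivative is bounded there by $2d^2/a$.
- **(Videnskii, iterated on nested intervals)** If a trigonometric polynomial of degree $L$ is bounded by 1 on $[-\frac12,\frac12]$, then its $t$-th derivative is bounded by $c_tL^t$ on $[-\frac14,\frac14]$, where $c_t$ depends only on $t$.

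## 3 A Lower Bound for Semidefinite Factorizations

Fix $\epsilon\in(0,\frac12)$. Throughout this section, $m$ is sufficiently large in terms of $\epsilon$. Put
$$D=\lceil4/\epsilon\rceil,\quad N=m^{D+5},\quad\Omega=N^{18},\quad\Phi=N^3\Omega^2,\quad T=N\Phi,\quad Z=2NT,\quad\nu=Z^{15}.$$
Apart from the constant $D$, these are polynomials in $m$. We do not optimize their degrees.

Let $U\in\mathbb R^{2m\times N}$ have upper half $V$, lower half $W$, and columns $u_j=(v_j,w_j)$. Call $U$ *good* if
$$\|u_j\|^2\le4m\ \ \forall j,\qquad UU^T\succeq\tfrac N4I_{2m},\qquad\|Vp\|\le\|Wp\|+(\log m)\|p\|_1\ \ \forall p\in\mathbb R^N.\tag{3}$$

A matrix with independent standard Gaussian entries is good with probability at least $3/4$. The first condition follows from the chi-square tail bound, and the second from $\mathbb E\|UU^T/N-I_{2m}\|^2=O(m^2/N)$. For the third, the matrix deviation inequality [18, Theorem 9.1.1] gives
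$$\mathbb E\sup_{\|p\|_1\le1}\big|\|Vp\|-\sqrt m\|p\|\big|=O(\sqrt{\log N})=o(\log m),$$
and likewise for $W$.

Let $\mu_\pm=\sqrt{2/\pi}\,m\pm2\sqrt m$ and
$$\Xi=\{\xi\in\mathbb R^m:\|\xi\|^2\le2m,\ \mu_-\le\|\xi\|_1\le\mu_+\}.$$
By Chebyshev's inequality, $\Xi$ has standard Gaussian measure at least $3/4$.

Write $u_{N+j}=-u_j$ and $\bar\xi=(\xi,0_m)$. For $p\in\mathbb R^{2N}$ define
$$F_U(\xi,p)=1+\sum_{j=1}^{2N}p_j+\Big\|\sum_{j=1}^{2N}p_ju_j-\bar\xi\Big\|^2.$$
If $U$ is good, $\xi\in\Xi$ and $R\ge1$, then
$$F_U(\xi,p)\le N^3R^2\qquad\text{for }p\in[0,R]^{2N}.\tag{4}$$

**Definition 3.1 (The hard quadratics).** Split the coordinates of $\omega\in\mathbb R^\nu$ into $Z$ groups of size $Z^{14}$, indexed by the pairs $(j,\tau)$ with $j\le2N$ and $\tau\le T$. A *selection* $\sigma$ contains one coordinate from each group, so that $\omega_\sigma\in\mathbb R^Z$. Put
$$p_j(z)=\frac\Omega T\sum_{\tau=1}^Tz_{j\tau},\qquad f_{U,\sigma}(\xi,\omega)=F_U\big(\xi,p(\omega_\sigma)\big).$$

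Each $f_{U,\sigma}$ is a convex quadratic polynomial.

**Lemma 3.1.** *If $U$ is good, then $\|\xi\|\le(\log m)f_{U,\sigma}(\xi,\omega)$ for all $\xi\in\mathbb R^m$ and $\omega\ge0$.*

*Proof.* Let $p=p(\omega_\sigma)\ge0$ and $p'=(p_j-p_{N+j})_{j\le N}$. By (3),
$$\|\xi\|\le\|Vp'-\xi\|+\|Wp'\|+(\log m)\|p'\|_1\le1+\|Up'-\bar\xi\|^2+(\log m)\sum_jp_j.\qquad∎$$

Thus $f_{U,\sigma}\ge\sqrt m/(2\log m)$ when $\xi\in\Xi$ and $\omega\ge0$. We will show that small factorizations certify far less. Consider the following hypothesis.

**(H)** The numbers $\ell$ and $r$ satisfy $\ell\ge0$ and $1\le\log r\le m^{1/2-\epsilon}$. There are Borel maps $P,Q$ into $S^r_+$ such that
$$f_{U,\sigma}(\xi,\omega)-\ell=\operatorname{Tr}\big(P(U,\sigma)Q(\xi,\omega)\big)$$
for all good $U$, all selections $\sigma$, all $\xi\in\Xi$ and all $\omega\in\{0,1\}^\nu$.

Under (H) we put $d=\lceil\log r\rceil$, so that $d\le\sqrt m$.

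A function $h(U,\xi)$ has a *$\Gamma$-factorization* if $h=\langle a(U),b(\xi)\rangle$ for Borel maps $a,b$ into a Euclidean space with $\|a\|\le\Gamma$ and $\|b\|\le1$. When functions are added, their constants $\Gamma$ add, by taking weighted direct sums. Multiplication by a function of $U$ bounded by 1 preserves $\Gamma$.

**Lemma 3.2 (Linearization).** *Assume (H). For each good $U$ and each $\xi\in\Xi$, there are vectors $g_0,\dots,g_{2N}$ in a Euclidean space such that*
$$\Big\|g_0+\sum_{j=1}^{2N}p_jg_j\Big\|^2\le F_U(\xi,p)-\ell+\frac1m\qquad\forall p\in[0,N^4]^{2N},\tag{5}$$
$$\|g_0\|^2\ge F_U(\xi,0)-\ell-\frac1m.\tag{6}$$
*For $j\geq1$, the function $(U,\xi)\mapsto\langle g_0,g_j\rangle$ has an $N^{125d}$-factorization.*

*Proof.* **Step 1: a low-degree square.** This step follows [12, 13]. By (4) and Lemma A.1, we may assume that $\operatorname{Tr}P\le\Phi$ and $\operatorname{Tr}Q\le r$.

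Let $\eta=Z^{-4}$. Let $\mathcal N$ be the noise operator that flips each bit independently with probability $(1-e^{-\eta})/2$. It multiplies the Fourier coefficient of a set $\Lambda$ by $e^{-\eta|\Lambda|}$. Lemma A.2, applied to $Q(\xi,\cdot)$, gives a matrix function $B=\mathcal NB_0$ of $\omega$, Borel in $\xi$, with
$$\|B_0(\omega)\|^2\le2r^2,\qquad0\preceq\mathcal N^mQ(\xi,\cdot)-BB^T\preceq r4^{-m}I_r.\tag{7}$$

Let $B^\sigma$ retain the Fourier terms of $B$ with $|\Lambda\cap\sigma|\le d$. For a uniform selection,
$$\Pr\big[|\Lambda\cap\sigma|\ge d\big]\le\frac{|\Lambda|^d}{d!}Z^{-14d}.$$
Since $e^{-2\eta t}t^d/d!\le(2\eta)^{-d}$ for $t\geq0$, Parseval's identity gives
$$\mathbb E_{\sigma,\omega}\|B-B^\sigma\|^2\le2r^2Z^{-10d}.\tag{8}$$

Write $\omega=(z,\omega')$ with $z=\omega_\sigma$. Let $G(z)$ be the function
$$(\sigma,\omega')\mapsto P(U,\sigma)^{1/2}B^\sigma(z,\omega'),$$
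viewed as a vector in $L_2$ of the uniform measure. Then $G$ has degree at most $d$ in $z$. Define $G_*$ in the same way with $B$ in place of $B^\sigma$. Put $\phi(z)=F_U(\xi,p(z))-\ell$.

By (H) and (7), $\|G_*\|^2$ is within $\Phi r4^{-m}$ of $\mathcal N^m\phi$ at every point. Both $\mathbb E_z\|G\|^2$ and $\mathbb E_z\|G_*\|^2$ are at most $2\Phi r^2$. Hence (8) and the Cauchy–Schwarz inequality give
$$\mathbb E_z\big|\|G\|^2-\mathcal N^m\phi\big|\le4\Phi r^2Z^{-5d}+\Phi r4^{-m}.$$
The polynomial $\|G\|^2-\mathcal N^m\phi$ has degree at most $2d$. So it has at most $(Z+1)^{2d}$ Fourier coefficients, each bounded by the right-hand side. As $r\le2^d$, $\Phi\le Z$ and $d\le\sqrt m$, its maximum modulus is at most $1/Z$. Also $|\mathcal N^m\phi-\phi|\le\Phi Zm\eta\le1/Z$. Therefore
$$\big|\|G(z)\|^2-\phi(z)\big|\le2/Z\qquad\forall z\in\{0,1\}^Z.\tag{9}$$

**Step 2: averaging.** For $p\in[0,\Omega]^{2N}$, let the bits $z_{j\tau}$ be independent with means $p_j/\Omega$, and put $\hat G(p)=\mathbb EG(z)$. This is a polynomial of degree at most $d$ in $p$.

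The variables $p_j(z)$ are independent, with means $p_j$ and variances at most $\Omega^2/T$. Thus
$$\mathbb E\phi(z)\le F_U(\xi,p)-\ell+8Nm\Omega^2/T.$$
Jensen's inequality and (9) give
$$\|\hat G(p)\|^2\le F_U(\xi,p)-\ell+2/N.\tag{10}$$
Define
$$g_0=\hat G(0)=G(0),\qquad g_j=\partial_j\hat G(0)=\frac1\Omega\sum_{\tau}\big(G(e_{j\tau})-G(0)\big),$$
where the $e_{j\tau}$ are the unit vectors. Then (9) at $z=0$ gives (6).

**Step 3: removing the higher terms.** Let $p\in[0,N^4]^{2N}$. By (4) and (10), the polynomial $t\mapsto\hat G(tp)$ is bounded by $\sqrt{2\Phi}$ on $[0,\Omega/N^4]$. Taylor's formula and two applications of Markov's inequality give
$$\Big\|\hat G(p)-g_0-\sum_jp_jg_j\Big\|\le\frac12\Big(\frac{2d^2N^4}\Omega\Big)^2\sqrt{2\Phi}\le N^{-7}.$$
Moreover, $\|\hat G(p)\|\le N^6$ by (4) and (10). Replacing $\hat G(p)$ by its affine part thus increases the squared norm by at most $3/N$. This proves (5).

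**Step 4: the factorization.** For fixed $z,z'$,
$$\langle G(z),G(z')\rangle=\mathbb E_\sigma\operatorname{Tr}\Big(P(U,\sigma)\,\mathbb E_{\omega'}\big[B^\sigma(z',\omega')B^\sigma(z,\omega')^T\big]\Big).$$
The first matrix does not depend on $\xi$ and has norm at most $\Phi$. The second does not depend on $U$. Its norm is at most $2r^2(Z+1)^d$, because every polynomial $Y$ of degree at most $d$ on $\{0,1\}^Z$ satisfies $\|Y(z)\|^2\le(Z+1)^d\,\mathbb E\|Y\|^2$.

Finally, $\langle g_0,g_j\rangle$ is a combination of $2T$ such functions, with coefficients of modulus at most 1. Its constant is at most $4T\Phi r^2(Z+1)^d\le N^{125d}$. ∎

From these vectors we extract an approximate dual solution of $\min_{p\ge0}F_U(\xi,p)$.

**Lemma 3.3 (Extraction of a multiplier).** *Assume (H). For good $U$ and $\xi\in\Xi$, there is $s=s(U,\xi)\in\mathbb R^{2m}$, Borel in $(U,\xi)$, with*
$$s^T\bar\xi\ge\ell-2,\qquad|s^Tu_j|\le8\ \ \forall j,\qquad\|s\|\le16.$$
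*Each of its last $m$ coordinates has an $N^{130d}$-factorization.*

*Proof.* By (5), $\|g_0\|^2\le1+\|\xi\|^2-\ell+1/m\le3m$. For $p\in[0,1]^{2N}$, apply (5) to $N^4p$, take square roots and divide by $N^4$. This gives
$$\Big\|\sum_jp_jg_j\Big\|\le\Big\|\sum_jp_ju_j\Big\|+\frac{\sqrt{2+2N^5}+4\sqrt m}{N^4}\le\Big\|\sum_jp_ju_j\Big\|+\frac1{2N}.\tag{11}$$
Let $p\in[-1,1]^N$ have positive and negative parts $p^\pm$. Apply (11) to $(p^+,p^-)$ and to $(p^-,p^-)$. The triangle inequality and homogeneity give
$$\Big\|\sum_{j=1}^Np_jg_j\Big\|\le\|Up\|+\frac{\|p\|}N\qquad\forall p\in\mathbb R^N.\tag{12}$$

Put
$$c=(\langle g_0,g_j\rangle)_{j=1}^N,\qquad\zeta=(UU^T)^{-1}Uc,\qquad s=2(\bar\xi+\zeta).$$
By (3), the entries of $(UU^T)^{-1}U$ have modulus at most 1. The claim about factorizations therefore follows from Lemma 3.2.

The vector $p=U^T(UU^T)^{-1}\zeta$ satisfies $Up=\zeta$, $\|p\|\le\|\zeta\|$ and $c^Tp=\|\zeta\|^2$. So (12) gives $\|\zeta\|\le(1+1/N)\|g_0\|$, whence $\|\zeta\|^2\le\|\xi\|^2+2-\ell$. It follows that
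$$s^T\bar\xi=\|\bar\xi+\zeta\|^2+\|\xi\|^2-\|\zeta\|^2\ge\ell-2.$$

Next, $p=c-U^T\zeta$ satisfies $Up=0$ and $c^Tp=\|p\|^2$. So (12) gives $\|c-U^T\zeta\|\le\|g_0\|/N$. Also $\|g_j+g_{N+j}\|\le1/(2N)$ by (11). Hence
$$|\langle g_0,g_j\rangle-\zeta^Tu_j|\le\tfrac12\qquad(1\le j\le2N).$$
Subtracting (6) from (5) at $p=e_j/m$, and multiplying by $m$, yields
$$2\langle g_0,g_j\rangle+2\bar\xi^Tu_j\le1+\|u_j\|^2/m+2\le7.$$
Thus $s^Tu_j\le8$ for all $j\le2N$, which means $|s^Tu_j|\le8$. The second condition in (3) now gives $\|s\|\le16$. ∎

Suppose that $\xi$ is a combination of a few columns $v_j$. A good multiplier must then use the matching columns $w_j$ to keep $s^Tu_j$ small. The next lemma shows that a bounded function with a small factorization has almost no correlation with those columns.

**Lemma 3.4 (Small correlation).** *Let $h$ be defined on $\mathbb R^{2m\times N}\times\mathbb R^m$, satisfy $|h|\le1$, and have a $\Gamma$-factorization with $\Gamma\ge1$. Put $L=\lceil2\log(\Gamma m)\rceil+7$, and let $k$ be an integer with $m^\epsilon L^2\le k\le m$.*

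*Fix disjoint sets $J_1,\dots,J_k\subset\{1,\dots,N\}$ of size $N/m$. Choose a standard Gaussian $U$ and uniform indices $j_l\in J_l$, all independently, and put $\xi=k^{-1/2}\sum_lv_{j_l}$. Then*
$$\big|\mathbb E\,[h(U,\xi)\,(w_{j_l})_i]\big|\le1/m\qquad(l\le k,\ i\le m).$$

*Proof.* We may take $l=1$. Let $\bar v=(k-1)^{-1/2}\sum_{l\ge2}v_{j_l}$, and let $\mathbb E'$ denote the average over $j_2,\dots,j_k$. Write $h=\langle a(U),b(\xi)\rangle$. Split the Hermite expansion of $b$ as $b^\le+b^>$, where $b^\le$ contains the degrees at most $L$. Define
$$H_\theta(U,v)=\mathbb E'h(U,v\sin\theta+\bar v\cos\theta),\qquad R_\theta(U,v)=\big\langle a(U),\mathbb E'b^\le(v\sin\theta+\bar v\cos\theta)\big\rangle.$$
The quantity to be bounded is $\mathbb E[H_{\theta_0}(U,v_{j_1})(w_{j_1})_i]$, where $\theta_0=\arcsin k^{-1/2}\le2/\sqrt k$.

We use two choices of $v$: a column $v_j$ with $j\in J_1$ fixed, and a standard Gaussian vector independent of $U$. Estimates (13) and (14) below hold for both.

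**Step 1: truncation.** Let $|\theta|\le\frac12$, and take two independent copies of $(j_2,\dots,j_k)$. Given these indices, the two arguments of $b$ are standard Gaussian vectors. They are jointly Gaussian with cross-covariance $\varrho I_m$, where
$$\varrho=\sin^2\theta+\cos^2\theta\cdot(\text{fraction of indices that agree}).$$
The fraction exceeds $\frac14$ with probability at most $2^{k-1}(N/m)^{-(k-1)/4}\le2^{-k}$. Otherwise $\varrho\le\frac12$.

The Hermite component of degree $t$ contributes $\varrho^t$ times its squared norm to the expected inner product of the two values. Hence
$$\mathbb E\big\|\mathbb E'b^>(v\sin\theta+\bar v\cos\theta)\big\|^2\le2^{-L}+2^{-k}\le2^{1-L}.$$
Since $\|a\|\le\Gamma$, we obtain
$$\|H_\theta-R_\theta\|_{L_2}\le\Gamma\,2^{(1-L)/2}\le\frac1{8m}\qquad(|\theta|\le\tfrac12).\tag{13}$$

**Step 2: Taylor expansion.** As a function of $\theta$, $R_\theta$ is an $L_2$-valued trigonometric polynomial of degree at most $L$. By (13) and $|H_\theta|\le1$, its norm is at most 2 on $[-\frac12,\frac12]$. Videnskii's inequality gives
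$$\|\partial_\theta^tR_\theta\|_{L_2}=O_D(L^t)\qquad(t\le D,\ |\theta|\le\tfrac14).\tag{14}$$
Let $\Pi(U,v)=\sum_{t<D}\frac{\theta_0^t}{t!}\,\partial_\theta^tR_\theta(U,v)|_{\theta=0}$. Since $L\theta_0\le2m^{-\epsilon/2}$, estimate (14) implies
$$\|\Pi\|_{L_2}=O_D(1),\qquad\|R_{\theta_0}-\Pi\|_{L_2}=O_D\big((L\theta_0)^D\big)=O_D(m^{-2}).\tag{15}$$

**Step 3: the terms of low order.** In $R_\theta$, each coordinate of $v$ comes with a factor $\sin\theta$. So, for fixed $U$, the polynomial $\Pi(U,\cdot)$ has degree less than $D$. Expand it in the orthonormal Hermite polynomials $\chi$ of degree less than $D$, of which there are at most $m^D$.

By (15) with independent $v$, the expected sum of the squared coefficients is $O_D(1)$. For each $\chi$, the variables $(w_j)_i\,\chi(v_j)$, $j\in J_1$, are independent with mean 0 and variance 1. Their average therefore has second moment $m/N$. By the Cauchy–Schwarz inequality,
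$$\big|\mathbb E[\Pi(U,v_{j_1})(w_{j_1})_i]\big|=O_D\Big(\sqrt{m^{D+1}/N}\Big)=O_D(m^{-2}).$$
Finally, apply (13) and (15) with $v=v_j$, and note that $\|(w_j)_i\|_{L_2}=1$. The total is at most $1/(8m)+O_D(m^{-2})\le1/m$. ∎

**Theorem 3.1 (Limit of small factorizations).** *If (H) holds, then $\ell\le m^\epsilon\log r$.*

*Proof.* We may assume that $\ell\ge2$. Take $s$ from Lemma 3.3, and set it to zero when $U$ is not good or $\xi\notin\Xi$. This preserves the factorizations. Let $s'$ consist of its last $m$ coordinates.

Apply Lemma 3.4 to the coordinates of $s'/16$, with $\Gamma=N^{130d}$. Then $L=O_\epsilon(\log r\,\log m)$, and $k=\lceil m^\epsilon L^2\rceil$ is at most $m$ by (H). For the random $U$ and $\xi$ of that lemma,
$$\mathbb E\,s^T\bar\xi=\frac1{\sqrt k}\sum_{l=1}^k\mathbb E\big[s^Tu_{j_l}-s'^Tw_{j_l}\big]\le(8+16)\sqrt k.$$
The vector $\xi$ is standard Gaussian. So, with probability at least $\frac12$, the matrix $U$ is good and $\xi\in\Xi$. Hence $\mathbb E\,s^T\bar\xi\ge(\ell-2)/2$, and
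$$\ell\le2+48\sqrt k=O_\epsilon(m^{\epsilon/2}\log m\,\log r)\le m^\epsilon\log r.\qquad∎$$

## 4 Lower Bounds for Cones with Spectrahedral Bases

Index symmetric $q\times q$ matrices by $0,\dots,q-1$, and use their upper triangular entries as coordinates in $\mathbb R^{q(q+1)/2}$. Let $K_{m,q}$ be the cone whose dual is
$$K_{m,q}^*=\{X\in S^q_+:X_{0i}\ge0\ \text{ for all }i>m\}.$$
The uncertain rows are those indexed by $(0,1),\dots,(0,m)$.

Both cones are closed and pointed and have interior points. The base $\{X\in K^*_{m,q}:\operatorname{Tr}X=1\}$ is a spectrahedron of order at most $2q$. By Lemma 2.1, $K_{m,q}$ is a shadow of size at most $2q$.

**Theorem 4.1 (The exponent $1/2$ is optimal).** *For each $\epsilon\in(0,\frac12)$ there are integers $C$ and $m_0$ with the following property. If $m\ge m_0$ and $q\ge m^C$, then every test for $K_{m,q}$, with these $m$ uncertain rows, has size $r$ and ratio $\gamma$ satisfying*
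$$\gamma\,\log(r+1)\ge m^{1/2-\epsilon}.$$

**Remark 4.1.**

- *(Tightness)* For $q=m^C$, Example 2.1 gives ratio $\sqrt m$ with polynomial size, whereas ratio $m^{1/2-2\epsilon}$ needs size at least $2^{m^\epsilon}-1$.
- *(Distance formulas)* By Proposition 2.1(ii), any formula (1) built on a shadow of size $r$ has $C_2/C_1\ge m^{1/2-\epsilon}/\log(r+2q+2)$.
- *(Role of the sign constraints)* Without the inequalities $X_{0i}\ge0$, the matrix cube theorem [1] gives a test of polynomial size and ratio $\pi/2$.

*Proof.* Use the construction of Section 3 with $\epsilon/2$ in place of $\epsilon$, and choose $C$ so that $m^C\ge1+m+\nu$. Since $\gamma\ge1$, we may assume that $\log(r+1)\le m^{1/2-\epsilon}$.

Let $X(\xi,\omega)$ be the outer product of $(1,\xi,\omega,0)\in\mathbb R^q$ with itself. For $f=f_{U,\sigma}$ with $U$ good, let $y_f$ be the coefficient vector of $f$, so that $\langle y_f,X(\xi,\omega)\rangle=f(\xi,\omega)$.

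Let $X\in K^*_{m,q}$ have first row $(1,\xi,\omega,\dots)$. Then $\omega\ge0$, and $X$ dominates the outer product of its first row in the semidefinite order. As $f$ is convex, $\langle y_f,X\rangle\ge f(\xi,\omega)$. Lemma 3.1 now gives
$$\sqrt m\,(\log m)\,\langle y_f,X\rangle\ge\sum_{i=1}^m|X_{0i}|.\tag{16}$$
By homogeneity and continuity, (16) holds on all of $K^*_{m,q}$.

Let $\mathcal S$ be the test. By (16), $\gamma\sqrt m(\log m)\,y_f\in\mathcal R_\gamma\subseteq\mathcal S$. For $\xi\in\Xi$ and $\omega\in\{0,1\}^\nu$, the inequality $\langle y,X(\xi,\omega)\rangle\ge\mu_-$ holds on $\mathcal R_1$, and hence on $\mathcal S$. Lemma 2.1 therefore gives (H), with size $r+1$ and
$$\ell=\frac{\mu_-}{\gamma\sqrt m\log m}\ge\frac{\sqrt m}{2\gamma\log m}.$$
By Theorem 3.1, $\ell\le m^{\epsilon/2}\log(r+1)$. The result follows for large $m$. ∎

We now turn to the setting of (1), in which every row is uncertain.

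**Theorem 4.2 (The ratio $C_2/C_1$ is optimal).** *There are an absolute constant $c>0$ and infinitely many $M$ with the following property. For each $\kappa\in(1,M^c]$, there is a closed pointed convex cone $K\subset\mathbb R^M$ with nonempty interior such that, when all $M$ rows are uncertain:*

*(i) $K^*$ has a compact base that is a spectrahedron of order at most $M$ and satisfies $C_2/C_1\le\kappa$;*

*(ii) every test of size at most $2^{M^c}$ has ratio at least $(1-M^{-c})\kappa$.*

*Proof.* Use Section 3 with $\epsilon=1/10$ and $m$ large. Put $q=1+m+\nu$ and $M=q(q+1)/2+m$. Since $M$ is a fixed polynomial in $m$, there is an absolute $c>0$ with $M^c\le m^{1/10}$.

Let $\mathcal B_0$ consist of the pairs $(X,t)\in S^q_+\times\mathbb R^m$ such that
$$X_{00}=1,\quad\sum_{i=1}^mX_{ii}\le2m,\quad X_{ii}\le X_{0i}\ \ (i>m),\quad|X_{0i}|\le t_i\ \ (1\le i\le m),\quad\sum_{i=1}^mt_i\le\mu_+.$$
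For $i>m$ we have $X_{0i}^2\le X_{ii}\le X_{0i}$. So $X\in K^*_{m,q}$, and $\mathcal B_0$ is compact. It is a spectrahedron of order at most $M$.

It also has interior points in the hyperplane $X_{00}=1$. To obtain one, take $t_i=\frac12$ and add small positive numbers to the diagonal entries of $X(0_m,\frac12 1_\nu)$ other than $X_{00}$.

Put $h=(\mu_++1)/(\kappa-1)$, and obtain $\mathcal B$ from $\mathcal B_0$ by rescaling coordinates as follows. Multiply $X_{00}$ by $h$, and keep $X_{01},\dots,X_{0m}$. Multiply all other coordinates by a positive number so small that their total $\ell_1$ norm is at most 1 on $\mathcal B$. Let $K$ be the cone with $K^*=\mathbb R_+\mathcal B$. If $\lambda\in\mathcal B$ comes from $(X,t)$, then
$$h+\sum_{i=1}^m|X_{0i}|\le\|\lambda\|_1\le h+1+\sum_{i=1}^m|X_{0i}|\le\kappa h.\tag{17}$$
This proves (i).

For (ii), let $\mathcal S$ be a test of ratio $\gamma$ and size $r\le2^{M^c}$. For $f$ as in the previous proof, choose $\tilde y_f\in\mathbb R^M$ such that
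$$\lambda^T\tilde y_f=h+1+\sqrt m\,(\log m)\,\langle y_f,X\rangle\qquad\text{on }\mathcal B.$$
By (16) and (17), $\tilde y_f\in\mathcal R_1$, so $\gamma\tilde y_f\in\mathcal S$.

For $\xi\in\Xi$ and $\omega\in\{0,1\}^\nu$, the pair $(X(\xi,\omega),(|\xi_i|)_i)$ lies in $\mathcal B_0$. By (17), the corresponding $\lambda$ satisfies $\lambda^Ty\ge h+\mu_-$ on $\mathcal S$. Put
$$\ell=\frac{h+\mu_--\gamma(h+1)}{\gamma\sqrt m\log m}.$$
If $\ell\ge0$, Lemma 2.1 gives (H) with size $r+1$, and Theorem 3.1 gives $\ell\le m^{1/10}\log(r+1)\le2m^{1/5}$. This bound is trivial if $\ell<0$. Hence
$$\gamma\,\big(h+1+2m^{7/10}\log m\big)\ge h+\mu_-=\kappa h-4\sqrt m-1.$$
Since $\kappa\le m^{1/10}$, we have $h\ge m^{9/10}/2$. For large $m$ it follows that $\gamma/\kappa\ge1-m^{-1/10}\ge1-M^{-c}$. ∎

## 5 Conclusions

For dual cones with a spectrahedral base, and with deterministic rows allowed, we determined the best exponent that polynomial-size semidefinite tests can achieve in the number of uncertain rows. It is $1/2$. We also showed that the ratio of the bounds in [8] admits no general improvement by such tests, even by a constant factor. Sharper bounds of this kind must therefore use more about the cone, as the matrix cube theorem does.

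Three questions remain open.

1. Theorem 4.1 uses many deterministic rows, and the exponent in Theorem 4.2 is small. We do not know the best exponent in the total number of rows.
2. Our cones are not polyhedral. We do not know whether the exponent $1/2$ persists for cones with polynomially many generators.
3. Our argument relies on the affine dependence of a test on the nominal data. It does not determine the best ratio for unrestricted polynomial-time algorithms.

## Appendix: Proofs of Auxiliary Results

**Proof of Lemma 2.1.** Write $\mathcal S=\{\pi(w):w\in\mathcal A,\ \mathcal L(w)\succeq0\}$. Replace $\mathcal A$ by the affine hull of the feasible set, and let $w_0$ be a relative interior point of that set. For every $w\in\mathcal A$, the range of $\mathcal L(w)$ lies in the range of $\mathcal L(w_0)$. After compression to this range, the system is strictly feasible.

By conic duality, $(\lambda,t)\in\mathcal V$ if and only if there are $Y\succeq0$ and $\beta\ge0$ with
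$$\lambda^T\pi(w)-t=\operatorname{Tr}(\mathcal L(w)Y)+\beta\qquad\forall w\in\mathcal A.$$
This describes $\mathcal V$ as a shadow of size at most $r+1$. Take $Q(\lambda,t)=Y\oplus\beta$ and $P(y)=\mathcal L(w)\oplus1$, where $w$ is a feasible preimage of $y$, and pad with zeros. By definable choice [6, Chapter 6], these maps can be taken semialgebraic, and hence Borel. ∎

The next lemma is a version of the rescaling result in [5].

**Lemma A.1.** *Let $(P_a)$ and $(Q_b)$ be families in $S^r_+$ with $\operatorname{Tr}(P_aQ_b)\le\Phi$. By applying one linear map to each family, we can ensure that $\operatorname{Tr}P_a\le\Phi$ and $\operatorname{Tr}Q_b\le r$, while preserving positive semidefiniteness and all the values $\operatorname{Tr}(P_aQ_b)$.*

*Proof.* Compress both families to the span of the ranges of the $P_a$. Some finite sum of the $P_a$ is then positive definite, so the $Q_b$ are bounded. Next compress both families to the span of the ranges of the $Q_b$.

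Let $Q_*\succ0$ maximize the determinant on the closed convex hull of the $Q_b$. Optimality gives $\operatorname{Tr}(Q_*^{-1}Q_b)\le r$, and convexity gives $\operatorname{Tr}(P_aQ_*)\le\Phi$. Use the matrices $Q_*^{1/2}P_aQ_*^{1/2}$ and $Q_*^{-1/2}Q_bQ_*^{-1/2}$, padded with zeros. ∎

The last lemma and its proof are due to Kothari and Lin [12, Section 1.2].

**Lemma A.2.** *Let $Q:\{0,1\}^\nu\to S^r_+$ satisfy $\operatorname{Tr}Q\le r$, and let $\mathcal N$ be a noise operator. There is a matrix function $B_0$, depending continuously on $Q$, such that $\|B_0(\omega)\|^2\le2r^2$ and $B=\mathcal NB_0$ satisfies $0\preceq\mathcal N^mQ-BB^T\preceq r4^{-m}I_r$.*

*Proof.* Put $Q_0=Q$ and $Q_{t+1}=\mathcal NQ_t-(\mathcal NQ_t^{1/2})^2$. A random matrix $Y$ with $0\preceq Y\preceq aI_r$ satisfies
$$0\preceq\mathbb EY^2-(\mathbb EY)^2\preceq\mathbb E\big(Y-\tfrac a2I_r\big)^2\preceq\tfrac{a^2}4I_r.$$
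By induction, $0\preceq Q_t\preceq r4^{-t}I_r$. The recursion also gives
$$\mathcal N^mQ=\sum_{t<m}\mathcal N^{m-1-t}\big[(\mathcal NQ_t^{1/2})^2\big]+Q_m.$$
The operator $\mathcal N^{m-1-t}$ averages the shifts $\omega\mapsto\omega\oplus e$ with some probabilities $\pi_t(e)$. Let $B_0(\omega)$ be the horizontal concatenation of the matrices $\sqrt{\pi_t(e)}\,Q_t^{1/2}(\omega\oplus e)$, over all $t<m$ and all $e$. Shifts commute with $\mathcal N$, so the sum above equals $BB^T$. Finally, $\|B_0(\omega)\|^2\le\sum_tr^24^{-t}\le2r^2$. ∎
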